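# Near-$\sqrt n$ Regret for Bandit Optimisation along an Unknown Smooth Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zeroth-order stochastic bandits with a Lipschitz loss that need be neither convex nor smooth. The only structural assumption is that the suboptimality decays along some unknown vector field with $k$ bounded derivatives. This covers convex losses composed with an unknown smooth change of variables. For each $k$ we give an algorithm with regret $n^{1/2+3/(4k+6)}$, up to a factor polynomial in the dimension and $\log n$, and prove that the exponent cannot be smaller than $1/2+1/(4k+6)$. Without noise, and up to similar factors, the number of evaluations needed for accuracy $\varepsilon$ lies between $\varepsilon^{-1/(k+1)}$ and $\varepsilon^{-1/k}$.

## 1 Introduction

Let $f:\mathbb R^d\to[0,\infty)$ have infimum $f_\star$ and write $\Delta=f-f_\star$. Fix an integer $k\ge1$ and a number $B\ge1$, and suppose that

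(a) $f$ is $1$-Lipschitz and $f(x_\circ)\le1$ at a known point $x_\circ$;

(b) on $\Omega=\{f<2\}$ there is a $C^k$ vector field $V$ with $\|D^jV\|\le B$ for $0\le j\le k$;

(c) $V$ is a *descent field*: $\langle\nabla f,V\rangle\le-\Delta$ almost everywhere on $\Omega$.

The learner is told $k$, $B$ and $x_\circ$, and nothing else about $f$ or $V$. In rounds $t=1,\dots,n$ it picks $X_t\in\mathbb R^d$ and sees $Y_t=f(X_t)+\epsilon_t$. Given the past and the learner's random choices so far, $\epsilon_t$ has mean zero and variance at most one. The regret is $\mathrm{Reg}_n=\sum_{t=1}^n\Delta(X_t)$. Throughout, $C_k$ and $c_k$ are positive constants depending only on $k$.

**Theorem 1.** *For $n\ge3$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_n]\le(2dB\log n)^{C_k}\;n^{\frac12+\frac3{4k+6}}.$$

A convex loss with minimiser $x_\star$ has the descent field $x_\star-x$, and for such losses Lattimore and György (2023) obtain regret $\tilde O(d^{1.5}\sqrt n)$. Theorem 1 shows that the lines leading to the minimiser can be bent in an unknown smooth way while keeping almost the same dependence on $n$ and a polynomial dependence on $d$. The main example is hidden convexity.

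**Corollary 2.** *Suppose $f=h\circ c$ satisfies (a) and has a minimiser $x_\star$, where $h:\mathbb R^p\to\mathbb R$ is convex, $c:\mathbb R^d\to\mathbb R^p$ is $C^{k+1}$, and both are unknown. Suppose that, for a known $\kappa\ge1$, on $\Omega$,*
$$\|c-c(x_\star)\|\le\kappa,\qquad\|D^jc\|\le\kappa\quad(1\le j\le k+1),\qquad Dc\,Dc^\top\succeq\kappa^{-2}I.$$
*Then Theorem 1 holds with $B=(2\kappa)^{C_k}$.*

Indeed, $V=Dc^\top(Dc\,Dc^\top)^{-1}(c(x_\star)-c)$ moves $c(x)$ with velocity $c(x_\star)-c(x)$, so (c) follows from convexity of $h$. The theorem also covers losses with bounded $\Omega$ that are geodesically convex for an *unknown* smooth complete metric of non-positive curvature, with $V(x)=\exp_x^{-1}(x_\star)$. When $V$ is infinitely smooth, the exponent can be taken arbitrarily close to $1/2$.

The method also applies to exact evaluations.

**Theorem 3.** *Without noise, for $\varepsilon\le1/2$, a point with $\Delta\le\varepsilon$ can be found with probability at least $1-\varepsilon$ using $(2dB\log(2/\varepsilon))^{C_k}\varepsilon^{-1/k}$ evaluations.*

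Both results have the right order in $k$.

**Theorem 4.** *(a) If $n\ge C_k$ and $d,B\ge C_k\log n$, then for every learner there is an instance with*
$$\mathbb E[\mathrm{Reg}_n]\ge c_k\,n^{\frac12+\frac1{4k+6}}/\log n.$$
*(b) If $\varepsilon\le c_k$ and $d,B\ge C_k\log(1/\varepsilon)$, then finding a point with $\Delta\le\varepsilon$ with probability $1/2$ on every instance takes at least $c_k(\varepsilon\log(1/\varepsilon))^{-1/(k+1)}$ exact evaluations.*

So among regret bounds that are polynomial in $d$ and $B$, the best exponent of $n$ is $1/2+\Theta(1/k)$.

**Related work.** For convex losses, $\mathrm{poly}(d)\sqrt n$ regret was obtained with ellipsoid methods (Agarwal et al., 2013; Lattimore and György, 2021) and kernel methods (Bubeck et al., 2017). The second-order method of Lattimore and György (2023) has been extended to constraints and adversarial losses (Fokkema et al., 2024; Bakhtiari et al., 2026; He and Zhang, 2026). Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt n$. On convex losses these algorithms have better guarantees than ours.

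Beyond convexity, Lee and Valiant (2016) minimise star-convex functions from accurate evaluations, using smoothed gradients as cuts in the ellipsoid method. Hinder et al. (2020) treat smooth quasar-convex functions with gradients. In both classes the descent field is radial.

For hidden convexity, Fatkhullin et al. (2024) need $\tilde O(\varepsilon^{-3})$ stochastic subgradients of a weakly convex loss. Ghai et al. (2022) and Barakat et al. (2026) study online gradient descent for structured changes of variables. The latter also treat bandit feedback, using the one-point estimator of Flaxman et al. (2005), whose standard guarantee is $n^{3/4}$ even for convex losses. Exponents close to $1/2$ are classical when the *loss* is highly smooth (Polyak and Tsybakov, 1990; Bach and Perchet, 2016). We know of no earlier bound that approaches $\sqrt n$ with polynomial dimension dependence for the losses of Corollary 2.

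Several of our tools come from elsewhere. Lemma 7 is a case of the accessibility theorem of Krener (1974). Approximating vector fields by a free nilpotent Lie algebra goes back to Rothschild and Stein (1976). Integration by parts along degenerate vector fields is central to Malliavin calculus (Kusuoka and Stroock, 1987), and Bakhtin et al. (2018) apply it to switching times. The lower bound hides a path, in the tradition of Aldous (1983) and Vavasis (1993), and uses the rarely informative noise of Arjevani et al. (2023).

**Notation and constants.** Vectors carry the Euclidean norm and derivatives the operator norm. We assume $d\ge2$, adding a dummy coordinate if needed. The letter $Q$ stands for a quantity $(2dB\log n)^{C_k}$ whose exponent may change from line to line. Subscripted versions are fixed.

## 2 Algorithm

The algorithm repeatedly improves a base point $x$. To do so it runs the ellipsoid method on the Taylor coefficients of $V$ at $x$, and plays points on random paths that switch between candidate vector fields.

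**Candidate fields.** Let $P_\theta(y)$ be the polynomial vector field of degree less than $k$ in $y-x$ whose monomial coefficients are $\theta\in\mathbb R^m$. Here $m=d\binom{d+k-1}{k-1}$. Let $\mathcal B\subset\mathbb R^m$ be the centred ball of radius $2B\sqrt m$.

Given an ellipsoid $\mathcal E=\{\mu+\Sigma^{1/2}v:\|v\|\le1\}$, define for each of the $2m$ *letters* $a=(i,\pm)$
$$u_a=\mu\pm\frac{\Sigma^{1/2}\mathbf e_i}{2m},\qquad A_a=P_{u_a},\qquad\beta_a(\mu+\Sigma^{1/2}v)=\frac1{2m}\pm mv_i,$$
where $\mathbf e_i$ is the $i$th basis vector. For $\theta\in\mathcal E$,
$$P_\theta=\sum_a\beta_a(\theta)A_a,\qquad\sum_a|\beta_a(\theta)|\le3m^2.\tag{1}$$
We only sample when every $u_a$ lies in $\mathcal B$. In that case each $A_a$ and all its derivatives are bounded by $M=2k!\,mB$ on the unit ball around $x$.

**Random paths.** Appendix A constructs a word $a_1,\dots,a_N$ with $N\le Q$ that contains every letter. It also gives a probability density $\pi$ on $[c_0,1]^N$, where $c_0>0$ depends only on $k$. A *block of scale $\tau$* draws $t\sim\pi$ and follows the flow of $A_{a_i}$ for time $\tau t_i$, for $i=1,\dots,N$ in turn. We call these $N$ segments *pieces*.

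Fix a step size $\lambda$ with $n^{-1/(k+1)}\le\lambda\le\lambda_0:=1/(4NM)$, and let $J=\lceil k\log_2(1/\lambda)\rceil$. Starting from $x$, run independent blocks of scales $\tau_j=2^{j-J}\lambda$ for $j=0,\dots,J$. The whole path stays within distance $2NM\lambda\le1/2$ of $x$.

Parametrise blocks $1,\dots,J$ as $y(s)$ for $s\in[0,JN)$, so that each piece takes one unit of $s$ and time is linear in $s$ within a piece. Draw $s$ uniformly and let $X=y(s)$. Let $j$ be the block and $\alpha$ the letter in use at $s$, and put
$$W=(JN-s)\times(\text{duration of the piece in use at }s).$$
Every letter occurs in the last block, so for each $a$,
$$W\le JN\tau_j\le JN\lambda,\qquad\mathbb E[W\mathbf 1(\alpha=a)]\ge\omega:=\frac{c_0\lambda}{2JN}.\tag{2}$$
Let $K=JN\lambda/\omega$, which is at most $Q$.

**Estimates.** Appendix A also defines weights $H_b$, one per letter, that are computed from $s$ and the durations. For a function $g$ define the affine *surrogates*
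$$\ell_a(\theta)=\sum_b\beta_b(\theta)\,\mathbb E\Big[g(X)\,\mathbf 1(\alpha=a)\,\frac W{\tau_{j-1}}\,H_b\Big].\tag{3}$$
The algorithm uses $g=f$. Playing $X$ and substituting the observation for $f(X)$ gives unbiased estimates of all the expectations in (3). Independent paths are combined by the median of means. The target accuracy is $\zeta=Q_1\lambda^{k+1}$, with $Q_1$ as in Lemma 6.

**Cuts.** To *cut $\mathcal E$ at $u_a$* with an affine function $\ell$ means to replace $\mathcal E$ by the smallest ellipsoid containing $\{\theta\in\mathcal E:\ell(\theta)\le\ell(u_a)\}$. If $\ell$ is constant, any non-constant affine function is used in its place. Either way, every lost point satisfies $\ell(\theta)\ge\ell(u_a)$. Since $u_a$ lies in $\mathcal E$ shrunk by a factor $2m$, the shallow-cut lemma shows that the volume is multiplied by at most $e^{-1/(20m)}$ (Grötschel et al., 1988, §3.3).

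**Algorithm 1**

```
x ← x∘
for λ = λ0, λ0/2, λ0/4, ... while λ ≥ n^(-1/(2k+3)):
    repeat ⌈(k+1)/ω⌉ times:  x ← Improve(x, λ)
play x in any remaining rounds

Improve(x, λ):
 1  E ← 𝓑
 2  repeat 1 + ⌈20 m² log(2B√m / λ^k)⌉ times:
 3      if some u_a ∉ 𝓑: cut E at u_a with ⟨u_a, ·⟩ and continue
 4      for η = 2^i ζ, ..., 2ζ, ζ  (i ≥ 0 least with 2^i ζ ≥ 1):
 5          from new samples, estimate each ℓ_b by L_b, to accuracy η on E
 6          a ← argmax_b L_b(u_b)
 7          if L_a(u_a) > 2η: break
 8      if there was no break: store E
 9      cut E at u_a with L_a
10  draw S = ⌈36 K log n⌉ copies of X for each stored ellipsoid
11  estimate f at x and at every draw, to accuracy ζ
12  if the best estimate is more than 2ζ below the one at x: return that draw
13  otherwise return x
```

Some comments on the design:

(a) Gaussian sampling cannot follow a curved valley. For the loss $|x_2-x_1^2|+\varepsilon|x_1-1|$, a Gaussian with expected loss $O(\varepsilon)$ has width $O(\sqrt\varepsilon)$. Our paths bend as the ellipsoid learns the higher Taylor coefficients.

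(b) Each $\ell_a$ is an average derivative of the loss over the paths currently moving along $A_a$. The differences between the $\ell_a$ play the role of the Hessian estimate of Lattimore and György (2023). They show where to shrink when exploration itself is costly.

(c) Derivatives in block $j$ are estimated using the randomness of block $j-1$. The scales double so that the path can start from a single point.

(d) The test in line 7 abandons an expensive sampling distribution after few rounds. This is what controls the cumulative regret.

(e) For fixed $k$, a round needs $Q$ arithmetic operations and $Q$ short-time integrations of polynomial vector fields. We treat both as exact.

## 3 Surrogate loss functions

The first lemma replaces Gaussian integration by parts. It is proved in Appendix A. Its constants do not depend on the shape of $\mathcal E$, which may be extremely thin.

**Lemma 5.** *Let $\mathbb E'$ be the expectation conditional on $s$ and on all durations outside block $j-1$. For every letter $b$ and every smooth $1$-Lipschitz $g$,*
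$$\mathbb E'[H_b^2]\le Q,\qquad\Big|\mathbb E'[g(X)H_b]-\tau_{j-1}\,\mathbb E'\langle\nabla g(X),A_b(X)\rangle\Big|\le Q\,\tau_{j-1}^{k+1}.$$

Suppose the observations of $g(X)$ have conditional second moment at most $R^2$. By (1), (2) and Lemma 5,
$$Q(1+R^2/\eta^2)\tag{4}$$
samples then suffice to estimate all the $\ell_a$ to accuracy $\eta$ on $\mathcal E$, with failure probability $n^{-3}$. For $g=f$ and $f(x)\le1$ we may take $R^2=5$.

Suppose from now on that $f(x)\le1$, so that the open unit ball around $x$ lies in $\Omega$. Let $P_{\theta_\star}$ be the Taylor polynomial of $V$ at $x$, and let $\Theta_\star$ be the ball of radius $\lambda^k$ around $\theta_\star$. Each coefficient of $\theta_\star$ has magnitude at most $B$, so $\Theta_\star\subset\mathcal B$.

**Lemma 6.** *The following holds for a suitable $Q_1$. Let $g$ be $1$-Lipschitz and $\gamma\ge0$ be continuous, with $\langle\nabla g,V\rangle\le-\gamma$ almost everywhere on the unit ball around $x$. Then*

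*(a) $\mathbb E[g(X)]-g(x)\le\sum_a\ell_a(u_a)+\zeta$;*

*(b) $\ell_a(\theta)\le-\mathbb E[W\mathbf 1(\alpha=a)\gamma(X)]+\zeta$ for all letters $a$ and all $\theta\in\mathcal E\cap\Theta_\star$.*

*Proof.* First let $g$ be smooth. Both $W$ and $\alpha$ are constant under $\mathbb E'$. Hence (1), (2) and Lemma 5 give, for $\theta\in\mathcal E$,
$$\Big|\ell_a(\theta)-\mathbb E\big[W\mathbf 1(\alpha=a)\langle\nabla g(X),P_\theta(X)\rangle\big]\Big|\le Q\lambda^{k+1}.\tag{5}$$
By the fundamental theorem of calculus and Fubini's theorem,
$$\mathbb E[g(X)-g(y(0))]=\mathbb E\big[(JN-s)(g\circ y)'(s)\big]=\mathbb E\big[W\langle\nabla g(X),A_\alpha(X)\rangle\big].$$
Also $\|y(0)-x\|\le NM\tau_0\le Q\lambda^{k+1}$. Summing (5) over $a$ with $\theta=u_a$ proves (a).

For $\theta\in\Theta_\star$, Taylor's theorem gives
$$\|P_\theta(X)-V(X)\|\le\sqrt m\,\lambda^k+B(2NM\lambda)^k\le Q\lambda^k.$$
So $\langle\nabla g(X),P_\theta(X)\rangle\le-\gamma(X)+Q\lambda^k$, and (b) follows from (5) and (2).

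In general, convolve $g$ and $\gamma$ with a smooth probability density supported in a ball of radius $\rho<1/2$. Since $V$ is $B$-Lipschitz, the convolutions satisfy $\langle\nabla g_\rho,V\rangle\le-\gamma_\rho+B\rho$ within distance $1/2$ of $x$. Apply the argument above and let $\rho\to0$. Every term in (a) and (b) is continuous under uniform convergence of $g$ and $\gamma$. ∎

## 4 Proof of Theorem 1

We analyse an idealised run in which any estimate that misses its stated accuracy is replaced by the truth. There are at most $n$ estimation calls in $n$ rounds, so the real and idealised runs agree with probability at least $1-n^{-2}$. All actions are within distance $n+1$ of $x_\circ$, so disagreement adds at most $2$ to the expected regret.

Each round contributes non-negative regret, so we may let the run finish its loops even if this takes more than $n$ rounds. By line 12 the loss at the base point never increases, and so $f(x)\le1$ throughout.

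**Step 1: Some stored ellipsoid makes progress.** This step applies to any $g$ and $\gamma$ as in Lemma 6. After the loop in line 2, the ellipsoid has smaller volume than $\Theta_\star$. So in some iteration a point $\theta\in\mathcal E\cap\Theta_\star$ is lost.

This cannot happen in line 3, because $\theta\in\mathcal B$. Nor can it happen after a break, because Lemma 6(b) then gives
$$L_a(\theta)\le\zeta+\eta\le2\eta<L_a(u_a).$$
Hence in this iteration $\mathcal E$ is stored, the estimates have accuracy $\zeta$, and $L_a(\theta)\ge L_a(u_a)$. By the choice of $a$, every letter $b$ satisfies
$$\ell_b(u_b)\le L_a(u_a)+\zeta\le\ell_a(\theta)+2\zeta\le-\mathbb E[W\mathbf 1(\alpha=a)\gamma(X)]+3\zeta.$$
Let $X'$ have the law of $X$ reweighted in proportion to $W\mathbf 1(\alpha=a)$. By (2), its density with respect to the law of $X$ is at most $K$. Summing over $b$ and using Lemma 6(a) and (2),
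$$\mathbb E[g(X)]-g(x)\le-\omega\,\mathbb E[\gamma(X')]+7m\zeta.\tag{6}$$

**Step 2: The gap contracts.** Take $g=f$ and $\gamma=\Delta$, and condition on everything before line 10. Then (6) reads
$$\mathbb E[\Delta(X)]+\omega\,\mathbb E[\Delta(X')]\le\Delta(x)+7m\zeta.$$
Let $\Delta_{\min}$ be the smallest gap among the $S$ draws for this ellipsoid. Clearly $\mathbb E[\Delta_{\min}]\le\mathbb E[\Delta(X)]$.

Rejection sampling extracts a copy of $X'$ from these draws, except with probability $e^{-S/K}\le1/n\le\zeta$. All gaps are at most $2$, so $\mathbb E[\Delta_{\min}]\le\mathbb E[\Delta(X')]+2\zeta$. Therefore
$$(1+\omega)\,\mathbb E[\Delta_{\min}]\le\Delta(x)+9m\zeta.$$
The returned point $x'$ has $\Delta(x')\le\Delta_{\min}+4\zeta$, so
$$\mathbb E[\Delta(x')]\le\frac{\Delta(x)}{1+\omega}+13m\zeta.\tag{7}$$

**Step 3: The cost of one call.** If there is no break at accuracy $\eta$, then $\ell_b(u_b)\le3\eta$ for all $b$. By Lemma 6(a),
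$$\mathbb E[\Delta(X)]\le\Delta(x)+7m\eta.\tag{8}$$
Apart from the first level, accuracy $\eta$ is reached only if there was no break at $2\eta$. So each sample taken at accuracy $\eta$ has expected gap at most $\Delta(x)+14m\eta$. The same bound holds at the first level, where $\eta\ge1$ and $\|X-x\|\le1/2$.

By (4), at most $Q/\eta^2$ samples are taken at accuracy $\eta$ in each of at most $Q$ iterations. Line 11 plays at most $Q$ points, each $Q/\zeta^2$ times, and (8) with $\eta=\zeta$ bounds their expected gaps. Summing over the levels, the expected regret of the call is at most
$$Q\,(\Delta(x)+\zeta)/\zeta^2.\tag{9}$$

**Step 4: Bounding the regret.** Let $\lambda_i=2^{-i}\lambda_0$, and let $\delta_i$ be the expected gap of the base point when the outer loop reaches $\lambda_i$. We have $\zeta/\omega\le Q\lambda^k$ and $(1+\omega)^{-1/\omega}\le1/2$. Iterating (7) shows that all base points in phase $i$ have expected gap at most $\delta_i+Q_2\lambda_i^k$, and that
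$$\delta_{i+1}\le2^{-k-1}\delta_i+Q_2\lambda_i^k,$$
for a fixed $Q_2$. Since $\delta_0\le1$, induction gives
$$\delta_i\le\max(\lambda_0^{-k},\,2^{k+1}Q_2)\,\lambda_i^k\le Q\lambda_i^k.$$
Phase $i$ makes at most $Q/\lambda_i$ calls. By (9), its expected regret is at most
$$Q\,\lambda_i^{-1}\cdot\lambda_i^k\cdot\lambda_i^{-2k-2}=Q\lambda_i^{-k-3}.$$
The sum over phases with $\lambda_i\ge n^{-1/(2k+3)}$ is at most $Qn^{(k+3)/(2k+3)}$. The final base point has expected gap at most $Qn^{-k/(2k+3)}$, so the remaining rounds obey the same bound. Finally, $\frac{k+3}{2k+3}=\frac12+\frac3{4k+6}$. ∎

## 5 Discussion

**The exact exponent.** In Theorems 1 and 4(a) the excess over $1/2$ differs by a factor of three. Our algorithm measures each step to accuracy about $\lambda\varepsilon$, while the hard instance only forces accuracy $\varepsilon$. We do not know which is right. The lower bound uses heavy-tailed noise of bounded variance, and we make no claim that its losses are hidden convex.

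**Dependence on the dimension.** The exponent $C_k$ is large and grows with $k$, so the algorithm is not practical. The cost comes from the free nilpotent Lie algebra, which ignores all relations between the candidate fields. Whether $\mathrm{poly}(d,B,\log n)\sqrt n$ regret is possible for general affine or analytic descent fields is left open.

**Constraints and adaptivity.** The algorithm may query any point near its base point, and it needs $k$ and $B$. Handling constraints would seem to require random paths that respect a boundary.

## Appendix A: Proof of Lemma 5

We find a perturbation of the durations in block $j-1$ that moves $X$ in the direction $A_b(X)$, and then integrate by parts. The perturbation is computed formally, without reference to the vector fields.

Let $\mathfrak g$ be the free nilpotent Lie algebra of step $k$ with one generator $e_a$ per letter. We view its elements as polynomials in non-commuting variables, with monomials of degree above $k$ discarded. We use the $\ell_1$ norm of the coefficients. The map $\mathrm{ad}_a=[e_a,\cdot]$ has norm at most $2$ and raises degree, so any product of $k$ such maps vanishes.

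**Step 1: A word on $k$ letters.**

**Lemma 7.** *Let $\mathfrak h$ be the free nilpotent Lie algebra of step $k$ on $k$ generators. There are a word $b_1,\dots,b_\nu$ in these generators and a closed cube $\mathcal T\subset(0,1)^\nu$ of positive volume such that, for every $t\in\mathcal T$, the elements*
$$G_i(t)=e^{-t_\nu\mathrm{ad}_{b_\nu}}\cdots e^{-t_{i+1}\mathrm{ad}_{b_{i+1}}}e_{b_i},\qquad i=1,\dots,\nu,$$
*span $\mathfrak h$.*

*Proof.* In the simply connected Lie group of $\mathfrak h$, let $\Psi(t)=\exp(t_1e_{b_1})\cdots\exp(t_\nu e_{b_\nu})$. Then $G_i=\Psi^{-1}\partial_i\Psi$. Choose the word and $t\in(0,1)^\nu$ to maximise the rank of $D\Psi(t)$. The rank is constant near $t$, so a small neighbourhood of $t$ maps onto a submanifold.

Each left-invariant field $e_b$ is tangent to this submanifold. Otherwise, appending $b$ with a small positive time would increase the rank. Hence all brackets of the generators are tangent to it, and the rank is $\dim\mathfrak h$. It stays full on a small cube around $t$. ∎

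This word contains every generator, since the degree-one parts of the $G_i$ span the generators.

For each set $I$ of $k$ letters, substitute the elements of $I$ for the generators in Lemma 7. Concatenating these subwords gives $a_1,\dots,a_N$, with $N=\nu\binom{2m}k\le Q$.

Under $\pi$ the coordinates are independent, and those of each subword range over $\mathcal T$. Each coordinate has a squared-cosine density that vanishes at the two ends of its interval. This density has finite Fisher information, so $\mathbb E\|\nabla\log\pi\|^2\le C_kN$.

**Step 2: The formal perturbation.** Condition as in the lemma. Write $\tau=\tau_{j-1}$ and let $t\in\mathbb R^N$ be the draw for block $j-1$. Measure time in units of $\tau$, so that at most $3N$ units pass between the start of this block and $X$.

For a piece $i$ of block $j-1$, let $Z_i\in\mathfrak g$ be the value, when the path reaches $X$, of the solution of
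$$\dot Z=-\mathrm{ad}_aZ,\qquad Z=e_{a_i}\text{ at the end of piece }i,\tag{10}$$
where $a$ is the letter in use. The solution operator of (10) over any interval is the identity plus a map that raises degree. Its norm is at most $\sum_{l<k}(6N)^l/l!\le Q$, and its first derivatives in $t$ are also bounded by $Q$.

Let $\mathfrak g_I$ be the subalgebra generated by $I$. Let $U_I$ be the solution operator from the end of subword $I$ to $X$. For a piece $i$ in this subword, $Z_i=U_IG_i$, where the $G_i$ are as in Lemma 7 and span $\mathfrak g_I$. Let $R_I:\mathfrak g_I\to\mathbb R^\nu$ be the minimum-norm right inverse of $\xi\mapsto\sum_i\xi_iG_i$. By compactness of $\mathcal T$, this map and its first derivatives in $t$ are bounded by $C_k$.

Assign each set of at most $k$ letters to one $k$-set containing it. Let $\Pi_I$ keep the monomials whose set of letters is assigned to $I$. The algebra $\mathfrak g$ is spanned by iterated brackets of generators, and all monomials of such a bracket use the same letters. So $\Pi_I$ maps $\mathfrak g$ into $\mathfrak g_I$, and $\sum_I\Pi_I=\mathrm{Id}$.

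Define $\Gamma=\sum_IU_I\Pi_I$. The map $\mathrm{Id}-\Gamma$ raises degree, so
$$\Gamma^{-1}=\sum_{l<k}(\mathrm{Id}-\Gamma)^l.$$
Let $\xi^b(t)\in\mathbb R^N$ have coordinates $R_I\Pi_I\Gamma^{-1}e_b$ in subword $I$. Then
$$\sum_{i=1}^N\xi^b_iZ_i=\sum_IU_I\Pi_I\Gamma^{-1}e_b=e_b,\qquad\|\xi^b\|_1+|\mathrm{div}\,\xi^b|\le Q.\tag{11}$$
The weight is
$$H_b=-\mathrm{div}\,\xi^b-\langle\xi^b,\nabla\log\pi\rangle,$$
and $\mathbb E'[H_b^2]\le Q$ follows.

**Step 3: Transfer to vector fields.** Identify vector fields with first-order differential operators, so that $[F,G]=DG\,F-DF\,G$. For $Z\in\mathfrak g$, let $\widehat Z$ be the vector field obtained by substituting $\tau A_a$ for each $e_a$. If $Z^{(k)}$ is the degree-$k$ part of $Z$, then
$$[\widehat e_a,\widehat Z]=\widehat{\mathrm{ad}_aZ}+[\widehat e_a,\widehat{Z^{(k)}}].$$
The last term is a combination of products of $k+1$ of the operators $\tau A_b$. Applying it to the coordinate functions shows that its norm is at most $C_k\|Z\|(\tau M)^{k+1}$ on the unit ball around $x$.

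The derivative $\partial X/\partial t_i$ is the final value of the solution of
$$\dot v=D\widehat e_a(y)\,v,\qquad v=\widehat e_{a_i}(y)\text{ at the end of piece }i,$$
where $y$ is the current point of the path. Let $Z$ solve (10) and put $z=\widehat Z(y)$. Then $z$ has the same initial value as $v$, and
$$\dot z=D\widehat Z(y)\,\widehat e_a(y)-\widehat{\mathrm{ad}_aZ}(y)=D\widehat e_a(y)\,z+[\widehat e_a,\widehat{Z^{(k)}}](y).$$
Since $3N\tau M\le1$, Grönwall's inequality gives $\|\partial X/\partial t_i-\widehat{Z_i}(X)\|\le Q\tau^{k+1}$. Combining this with (11),
$$\Big\|\sum_i\xi_i^b\,\frac{\partial X}{\partial t_i}-\tau A_b(X)\Big\|\le Q\tau^{k+1}.$$
Finally, $\pi$ vanishes on the boundary of its support. Integration by parts therefore gives
$$\mathbb E'[g(X)H_b]=\mathbb E'\Big\langle\nabla g(X),\sum_i\xi_i^b\frac{\partial X}{\partial t_i}\Big\rangle,$$
and the lemma follows because $\|\nabla g\|\le1$. ∎

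## Appendix B: Proof of Theorem 3

Here $n$ only enters through logarithms and failure probabilities. Take $n=\lceil(2dB/\varepsilon)^{C_k}\rceil$, with $C_k$ large enough that $n$ exceeds $1/\varepsilon$, the number of evaluations, and $\lambda^{-k-1}$ for all step sizes below.

Suppose $\Delta(x)\le4\delta$, where $\varepsilon/4\le\delta\le1/4$. We show how to reach a gap of $2\delta$ with $Q\delta^{-1/k}$ evaluations. The theorem follows by halving $\delta$ repeatedly.

Let $\lambda=\delta^{1/k}/Q_3$, with $Q_3$ large enough that $\lambda\le\lambda_0$, $2K\omega\le1$ and $14m\zeta\le\omega\delta$. Put $R=2K\omega\delta\le\delta$ and
$$g=\max\big(-R,\min(R,f-f(x))\big),\qquad\gamma=\delta\,(1-|g|/R).$$
Run lines 1–10 of Improve on $g$, then move to the best point among $x$ and the draws. Since $R/\zeta\le Q$, this uses at most $Q$ evaluations by (4). It never increases the loss.

Suppose $\Delta(x)\ge2\delta$. Where $|g|<R$ we have $\Delta\ge\delta\ge\gamma$. Elsewhere $\gamma=0$ and $\nabla g=0$ almost everywhere. So Lemma 6 applies, and (6) holds for some stored ellipsoid provided the estimates are accurate. The density bound on $X'$ gives
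$$\omega\,\mathbb E[\gamma(X')]\ge\omega\delta-\tfrac12\mathbb E|g(X)|.$$
Hence $\mathbb E[g(X)]-\frac12\mathbb E|g(X)|\le-\omega\delta/2$, which implies $\mathbb E[\max(0,-g(X))]\ge\omega\delta/3$. As $g\ge-R$,
$$\mathbb P\big(f(X)\le f(x)-\omega\delta/6\big)\ge\frac1{12K}.$$
So one of the $S$ draws improves the loss by $\omega\delta/6$, except with probability $n^{-3}$. After $\lceil12/\omega\rceil\le Q\delta^{-1/k}$ calls the gap is at most $2\delta$. A union bound over all calls completes the proof. ∎

## Appendix C: Proof of Theorem 4

The loss is an infimum of wells that drift along the first coordinate while becoming deeper and narrower. A young well is easy to find. As it ages it follows a wiggling random curve and is hidden inside the flat bottom of a younger well. The learner has to track it one wiggle at a time.

**Step 1: Construction.** Write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For a constant $R\ge1$ depending only on $k$, and sufficiently small $\varepsilon$, let
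$$T=\log\frac1{100\varepsilon},\qquad\mu_0=\frac1{200e^3RT},\qquad r=\frac{16\varepsilon}{\mu_0},\qquad L=\lfloor r^{-1/(k+1)}\rfloor.$$
Let $\xi_1,\dots,\xi_L,\xi_\star$ be independent uniform unit vectors in $\mathbb R^{d-1}$. Fix two smooth functions with values in $[0,1]$:

- $\psi$ is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$;
- $\chi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

Define
$$w(t)=2r\sum_{i=1}^L\psi(Lt-i)\xi_i,\qquad\varphi(t)=w(t)+\chi(t)e^{-t}\xi_\star,$$
$$c(t)=\sum_{i\ge0}\varphi(t-iT),\qquad h(t)=\sum_{i\in\mathbb Z}(\varphi'+\varphi)(t-iT).$$
The function $\varphi'+\varphi$ is supported in $[0,2]$. So $h=c'+c$ for $t\ge2-T$, while $c=0$ for $t\le0$. Because $rL^{k+1}\le1$, we can choose $R$, depending only on $k$, to bound $c$, $c'$ and $h,h',\dots,h^{(k)}$.

The well of age $t$ is
$$F_t(y)=\varepsilon e^{-t/T}+\mu(t)\|y-c(t)\|,\qquad\mu(t)=\min\big(1,\mu_0e^{(1-1/T)t}\big),$$
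and the loss is
$$f(s,y)=\frac1{R+3}\Big[\max(0,\|y\|-R)+\min\Big(1,\inf_{i\in\mathbb Z}F_{s+iT}(y)\Big)\Big].$$

**Step 2: The assumptions hold.** We have $|\partial_tF_t|\le F_t+R$ and $\|\nabla_yF_t\|\le1$, so $f$ is $1$-Lipschitz. Also $f(0)\le1$ and $f_\star=0$. On $\Omega$ the vector $y$ is bounded by a constant and the infimum is $O(\varepsilon)$, so the truncation at $1$ is inactive.

Consider the flow $\dot s=1$, $\dot y=h(s)-y$.

- The term $\max(0,\|y\|-R)$ decays at exponential rate at least $1$.
- For $t\ge2-T$, the distance $\|y-c(t)\|$ decays at rate $1$, so $\dot F\le-F/T$.
- For $t<2-T$, the derivative has an extra term of at most $\mu(t)R\le\mu_0e^{3-T}R=\varepsilon/(2T)\le F/(2T)$.

So every well, and hence their infimum, decays at rate at least $1/(2T)$. Thus $V=2T\,(1,h(s)-y)$ is a descent field, with $B\le C_k\log(1/\varepsilon)$.

**Step 3: Old wells are hidden.** By periodicity take $s\in[0,T)$. The *background* $b(s,y)=\min(1,\inf_{i<0}F_{s+iT}(y))$ is non-random and at least $\varepsilon$. For any $t\ge0$,
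$$b(s,y)\le F_{s-2T}(y)\le e^2\varepsilon+\mu_0e^{1-T}\|y\|\le8\varepsilon+\tfrac12\mu(t)\|y-c(t)\|.$$
It follows that $b-F_t\le8\varepsilon$, and that
$$F_t(y)<b(s,y)\quad\text{implies}\quad\|y-c(t)\|<16\varepsilon/\mu(t).\tag{12}$$

Say that $z$ *points at* a unit vector $\xi$ if $\|z-\rho\xi\|<\rho/2$ for some $\rho>0$. The angle between them is then below $30^\circ$. If $\xi$ is uniform and independent of $z$, this has probability at most $e^{-3(d-1)/8}$ (Ball, 1997, Lemma 2.2). We use (12) in two ways.

(i) Let $t=s+iT\ge1$ for an integer $i\ge0$. Then $c(t)=w(s)+\rho\xi_\star$ with $\rho\ge32\varepsilon/\mu(t)$. For $i\ge1$ this holds because $\mu(t)=1$ and $\rho\ge e^{-T-1}$. For $i=0$ it holds because $\mu(s)e^{-s}\ge\min(100\varepsilon,\mu_0/e)$. So a well of age at least $1$ is below the background only if $y-w(s)$ points at $\xi_\star$.

(ii) Let $1/L\le s<1$, and let $i$ be an integer nearest to $Ls$. The coefficient of $\xi_i$ in $c(s)$ is $2r$. So $F_s$ is below the background only if $y-(c(s)-2r\xi_i)$ points at $\xi_i$.

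**Step 4: Tracking takes many rounds.** Let $\bar f$ be $f$ with the truncated infimum replaced by $b$, so that $0\le\bar f-f\le8\varepsilon$. Let the observation be
$$Y_t=\bar f(X_t)+\big(f(X_t)-\bar f(X_t)\big)I_t/p,$$
where the $I_t$ are independent Bernoulli variables with mean $p$. There is no noise when $p=1$. When $p=64\varepsilon^2$, the noise has mean zero and variance at most $1$. Call a round *informative* if $I_t=1$.

Compare this with a simulated game that uses the same randomness. In its $q$th informative round, the truncated infimum is replaced by $\min(b,F_s)$ if $Ls\le q\le L/2$, and by $b$ otherwise. This answer depends on the hidden vectors only through $\xi_1,\dots,\xi_q$. Hence all simulated actions are independent of $\xi_\star$, and the $q$th informative action is independent of $\xi_q,\dots,\xi_L$.

Apply (i) to every simulated action. Apply (ii) to the $q$th informative action whenever $q<Ls<L$, in which case $i\ge q$. Except with probability $2ne^{-3(d-1)/8}\le1/4$, none of these pointing events occurs.

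If in addition there are at most $L/2$ informative rounds, then every simulated answer is correct and the two games coincide. Every action then satisfies
$$f(X_t)\ge\frac{\min(b,F_s)}{R+3}\ge\frac{\varepsilon}{e(R+3)}.$$

For part (a), take $\varepsilon=n^{-(k+1)/(2k+3)}/\log n$ and $p=64\varepsilon^2$. For large $n$ we have $L\ge c_kn^{1/(2k+3)}\ge8np$. By Markov's inequality there are at most $L/2$ informative rounds with probability at least $3/4$. So the expected regret, averaged over the hidden vectors, is at least $c_kn\varepsilon$, and some fixed choice of them attains this bound.

For part (b), take $p=1$ and $n=\lfloor L/2\rfloor$, counting the output as the last action. Averaged over the hidden vectors, and hence for some fixed choice of them, the output has gap at least $\varepsilon/(e(R+3))$ with probability at least $3/4$. Since $L\ge c_k(\varepsilon\log(1/\varepsilon))^{-1/(k+1)}$, rescaling $\varepsilon$ by a constant completes the proof. ∎
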